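\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\sgn}{sgn}

\title{The Minimax Regret of Every Contaminated Loss Class}
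\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contaminated online learning, all but $k$ of the $T$ losses belong to a class $\F$ that admits a fast rate. Kamijima and Ito proved a lower bound for every $\F$, namely the clean regret plus the regret of $k$ unrestricted rounds, and matched it for strongly convex and exp-concave losses. We determine the full-information minimax regret for every class of bounded losses over $N$ experts. Let $\cR(n)$ be the clean minimax regret, and let $n_*$ be the first horizon at which $\cR(n)/n$ falls to $k/T$. The contaminated minimax regret is
\[
\cR(T)+\min\{k,\sqrt{k\log N}\}+\sqrt{k\,\cR(n_*)},
\]
up to universal constants in the first two terms and logarithmic factors in the third. Thus the price of contamination depends on a class only through its clean regret curve. The third term is new, and it can dominate by a polynomial factor even for linear losses on a disk. The upper bound comes from a black-box reduction and assumes no curvature or convexity. It extends to every class of Lipschitz losses in online convex optimization.
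\end{abstract}

\section{Introduction}

In online convex optimization (OCO) and in prediction with expert advice, the worst-case regret over $T$ rounds has order $\sqrt T$ \cite{zinkevich}. Smaller regret is possible when the losses come from a restricted class $\F$. Familiar reasons are strong convexity and exp-concavity \cite{hak}, mixability \cite{vovk}, curvature of the feasible set \cite{huang}, and low rank \cite{hklm}. In their basic form, these guarantees need the restriction to hold in every round.

Kamijima and Ito \cite{ki} asked what remains when $k$ rounds fall outside $\F$. They defined $k$-contamination for an arbitrary class and proved an \emph{additive} lower bound: the regret is at least of the order of the clean regret plus the regret of $k$ unrestricted rounds. For strongly convex and exp-concave losses they matched this bound when the class of each loss is revealed. With gradients alone, they came within a factor $\sqrt{\log T}$ and $\sqrt{d\log T}$, respectively, in dimension $d$.

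Their upper bounds rest on the quadratic inequalities satisfied by these two classes. For a general class, we know of no earlier bound beyond the two obvious ones: skip the contaminated rounds and pay $k$, or ignore the class altogether. This leaves two questions. Is every fast rate robust to contamination, whatever its cause? Is the additive bound always the truth? We show that the answers are yes and no, and we find the formula that replaces the additive bound (Table~\ref{table}).

\begin{table}[t]
\caption{Regret with $k$ contaminated rounds. Here $\cR$ is the clean minimax regret and $n_*$ is the critical horizon of Definition~\ref{def:critical}. The rows with $N$ experts assume $k\ge\log N$, and $L=O(1+\log(1+\log N))$. Curvature parameters and dimension are suppressed in the first row.}\label{table}
\begin{center}\footnotesize
\begin{tabular}{lll}
\toprule
\textbf{Class}&\textbf{Upper bound}&\textbf{Lower bound}\\
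\midrule
Strongly convex, exp-concave&$\log T+\sqrt k$ \ \cite{ki}&$\log T+\sqrt k$ \ \cite{ki}\\
\midrule
Any class, $N$ experts&$\min\{\cR(T)+k,\sqrt{T\log N}\}$&$\cR(T)+\sqrt{k\log N}$ \ \cite{ki}\\
\midrule
Any class, $N$ experts&$\cR(T)+\sqrt{k\log N}+L\sqrt{k\cR(n_*)}$&$\cR(T)+\sqrt{k\log N}+\frac{\sqrt{k\cR(n_*)}}{L\sqrt{\log 2T}}$\\
&\textbf{(Theorem~\ref{thm:main})}&\textbf{(Theorem~\ref{thm:main}, every class)}\\
\midrule
OCO in $\mathbb R^d$, clean regret $O(n^\beta)$&$\tilde O\bigl(T^\beta+\sqrt{kd}+\sqrt k\,(T/k)^{\frac\beta{2-2\beta}}\bigr)$&$\sqrt k\,(T/k)^{\frac\beta{2-2\beta}}$\\
&\textbf{(Corollary~\ref{cor:oco})}&\textbf{(Proposition~\ref{prop:disk}, some class)}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contribution}

Our formula has a simple reading. At a fixed contamination rate $k/T$, the regret follows the clean curve until the clean regret per round drops to that rate. From then on it grows as the square root of time. The cost of $k$ unrestricted rounds is added to this.

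The results are as follows.
(i) The additive bound can be polynomially loose, already for linear losses on a disk (Section~\ref{sec:disk}).
(ii) The extra term $\sqrt{k\cR(n_*)}$ is necessary for \emph{each} class, up to logarithmic factors (Section~\ref{sec:lower}).
(iii) Any learner whose regret degrades linearly with contamination can be converted, as a black box, into one whose regret degrades as a square root (Section~\ref{sec:blackbox}).
(iv) When the class is known, this conversion loses only a factor of order $\log\log N$, and only on the new term. This completes the characterization and gives bounds for arbitrary classes in OCO (Section~\ref{sec:known}).

For the lower bound, we show that robustness implies a fast clean rate. Suppose that two comparators are nearly optimal but their losses fluctuate strongly relative to each other. A little contamination then makes both exactly optimal and forces regret. A robust learner therefore limits how often such pairs occur, and an information-theoretic chaining argument turns this limit into a bound on the clean regret.

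For the upper bound, we run the given learner on random subsequences of the rounds. We bias the sampling toward rounds in which it loses to a comparator $u$. Its regret guarantee then controls its \emph{squared} loss difference from $u$. These biased runs approximate $u$ at every scale and take the place of a curvature inequality.

\section{Related Work}

The closest work is \cite{ki}. Its Theorem~4.2 is the additive lower bound, and its Theorem~6.2 is the matching bound for the two curved classes. Asgari \cite{asgari} gives a gradient-only method with regret $O(\log T+\sqrt{k\log T})$ for contaminated strongly convex losses. Charikar, Pabbaraju and Tewari \cite{cpt} adapt to varying curvature with nonconvex losses. Structured loss sets for experts are studied in \cite{hklm,bgs}; the latter treats sums of norm balls at the rate $\sqrt T$.

Square-root degradation is known in several specific models. These include corrupted stochastic experts \cite{amir,ito}, linear optimization with imperfect hints \cite{bckp}, and nearly realizable convex losses \cite{sakaue}. In particular, Ito \cite{ito} proves that $R+\sqrt{CR}$ is the optimal order for stochastic experts with clean regret $R$ and corruption $C$. Each of these arguments uses a known gap, curvature or realizability inequality, whereas we assume only a regret bound. The robust regret of \cite{outliers} is a different objective, since it leaves the outlying rounds out of the comparison.

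We use several existing ideas. Experts that run a learner on subsequences go back to Ben-David, P\'al and Shalev-Shwartz \cite{bps}, who start from a mistake bound. Chaining by a tree of learners is due to \cite{cggg}, building on \cite{gg}. Our nodes run Prod \cite{cms} with a second-order correction, in the spirit of \cite{sl,clw}. The lower bound uses minimax duality \cite{aabr}, independent draws from a posterior as in \cite{rvr}, and chaining of mutual information as in \cite{aav}. Lemma~\ref{lem:mix} is a finite-horizon relative of Vovk's theorem that constant regret requires mixability \cite{vovk}; see also \cite{fast}.

\section{Problem Setting}

Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

\subsection{Framework and Assumptions}

Let $\X$ be a finite set of actions and let $\U\subseteq\X$ be a set of $N\ge2$ comparators. Put $H:=1+\log N$. A \emph{loss} is a function $f\colon\X\to[0,1]$, and $f(p)$ denotes its mean under a distribution $p$. A \emph{learner} maps each finite sequence $f_{<t}=(f_1,\dots,f_{t-1})$ to a distribution $p_t$ on $\X$. Its regret is
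\[
R_T:=\sum_{t=1}^Tf_t(p_t)-\min_{u\in\U}\sum_{t=1}^Tf_t(u).
\]
For $\U=\X$ this is OCO with linear losses on the simplex. A larger $\X$ allows improper prediction. Other convex domains are treated in Corollary~\ref{cor:oco}. We fix a class $\F$ of losses and make one assumption, which amounts to letting the adversary stop early.

\begin{assumption}
The zero function belongs to $\F$.
\end{assumption}

Two standard facts will be used repeatedly. The second is proved in Appendix~\ref{app:basic}.

\begin{lemma}[Minimax theorem \cite{fan}]\label{lem:minimax}
Let $(\phi_i)$ be a family of continuous affine functions on a nonempty compact convex subset of a Hausdorff topological vector space. Then $\min_x\sup_i\phi_i(x)=\sup_P\min_x\E_{i\sim P}\phi_i(x)$, where $P$ ranges over finitely supported distributions.
\end{lemma}

\begin{lemma}\label{lem:anti}
Let $X_1,\dots,X_m$ be i.i.d.\ with $|X_i|\le1$ and $\E X_i^2=v$. If $mv\ge1$, then $\E|\sum_iX_i|\ge\sqrt{mv}/7$.
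\end{lemma}

\subsection{Contaminated Case}

\begin{definition}[cf.\ \cite{ki}]
A sequence of losses is \emph{$k$-contaminated} if at most $k$ of its terms lie outside $\F$. Let $\cR(T,k)$ be the minimum over learners of the supremum of $R_T$ over $k$-contaminated sequences of length $T$. Write $\cR(T):=\cR(T,0)$.
\end{definition}

The learners form a compact convex set in the product topology, so the minimum is attained. Padding with zeros shows that $\cR(T,k)$ is nonnegative and nondecreasing in both arguments, and that an optimal learner keeps its guarantee on shorter sequences. Skipping and restarting give the following bounds (Appendix~\ref{app:basic}).

\begin{lemma}\label{lem:restart}
We have $\cR(T,k)\le\cR(T)+k$. Moreover, fix $n,T,k\ge1$. For each of the bounds below, there is a learner that satisfies it for all $m,j$ and all sequences of $m$ losses with $j$ terms outside $\F$:
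\[
\text{\rm(a)}\quad R_m\le\cR(n)\Bigl(1+\frac mn\Bigr)+j,
\qquad\qquad
\text{\rm(b)}\quad R_m\le\cR(T,k)\Bigl(1+\frac mT+\frac jk\Bigr).
\]
\end{lemma}

\begin{definition}\label{def:critical}
Let $1\le k\le T$ and $\eps:=k/T$. The \emph{critical horizon} $n_*$ is the least $n\in[T]:=\{1,\dots,T\}$ with $\cR(n)\le\eps n$, or $T$ if there is no such $n$. Put
\[
r_*:=\cR(n_*),\qquad L:=1+\log\min\{H,\,T/k\}.
\]
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\X,\U,\F$ and all $1\le k\le T$,
\begin{align}
\cR(T,k)&=\Omega\Bigl(\cR(T)+\min\{k,\sqrt{kH}\}+\frac{\sqrt{kr_*}}{L\sqrt{\log2T}}\Bigr),\label{eq:mainlower}\\
\cR(T,k)&=O\Bigl(\cR(T)+\min\{k,\sqrt{kH}\}+L\sqrt{kr_*}\Bigr).\label{eq:mainupper}
\end{align}
\end{theorem}

We prove \eqref{eq:mainlower} in Section~\ref{sec:lower} and \eqref{eq:mainupper} in Section~\ref{sec:known}. By the minimality of $n_*$,
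\begin{equation}\label{eq:critical}
r_*\ge\cR(n_*-1)>\eps(n_*-1)\ge\eps n_*/2\qquad\text{if }n_*\ge2.
\end{equation}
Hence, for $1<n_*<T$, the term $\sqrt{kr_*}$ has order $\cR(n_*)\sqrt{T/n_*}$. This is the square-root continuation of the clean curve described in the introduction.

\begin{remark}
The learner need not know $k$. For each $i\ge0$ with $2^i\ge\cR(T)$, let $k_i$ be the largest $k'\le T$ with $\cR(T,k')\le2^i$. Run the optimal learners for these budgets in turn, moving on when a budget is exceeded. Phase $i$ costs at most $2^i+1$, so the total regret is $O(1+\cR(T,k))$.
\end{remark}

\section{Regret Lower Bounds}

\subsection{Failure of the Additive Bound}\label{sec:disk}

We begin with an example in the Euclidean setting of \cite{ki}. It shows the mechanism behind the new term.

\begin{proposition}\label{prop:disk}
For each $\beta\in(0,1/2)$ there is a class of linear functions on the unit disk, with gradients of norm at most $\sqrt2$, whose $n$-round minimax regret is $O_\beta(n^\beta)$ and which has the following property. For $1\le k\le T/2$, every learner has regret $\Omega\bigl(\sqrt k\,(T/k)^{\beta/(2-2\beta)}\bigr)$ on some $k$-contaminated sequence whose only contaminant is $x\mapsto-x_2$.
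\end{proposition}

\begin{proof}
Let $p:=(2-2\beta)/(1-2\beta)>2$, and take the functions $x\mapsto ax_1+|a|^px_2$ with $|a|\le1$.

Consider clean gradients $g_t=(a_t,|a_t|^p)$. Put $\lambda:=n^\beta$ and $G_t:=(0,\lambda)+\sum_{i\le t}g_i$, and play $-G_{t-1}/\|G_{t-1}\|$ in round $t$. Let $D_t$ be the second coordinate of $G_t$, so that $D_t\le2D_{t-1}$. We have $\|\sum_tg_t\|\le\|G_n\|$ and
\[
\|G_t\|\le\|G_{t-1}\|+\frac{\langle g_t,G_{t-1}\rangle}{\|G_{t-1}\|}+\frac{\|g_t\|^2}{2\|G_{t-1}\|}.
\]
Summing over $t$ and applying H\"older's inequality gives
\[
R_n\le\lambda+\sum_t\frac{a_t^2}{D_{t-1}}
\le\lambda+2n^{1-2/p}\Bigl(\sum_t\frac{D_t-D_{t-1}}{D_t^{p/2}}\Bigr)^{2/p}
=\lambda+O_\beta\bigl((n/\lambda)^{1-2/p}\bigr)=O_\beta(n^\beta).
\]

For the lower bound, let $\delta:=k/(2T)$ and $a:=\delta^{1/p}$. Draw $T$ independent losses. Each is $-x_2$ with probability $\delta/(1+\delta)$, and otherwise $\pm ax_1+\delta x_2$ with a fair sign. Replace all losses after the $k$th contaminant by zero. Every loss has conditional mean zero, so every learner has expected loss zero. The best point has loss at most $-a$ times the absolute sum of the signs. With probability at least $1/2$ there are fewer than $k$ contaminants, and then at least $T/2$ signs occur. By Lemma~\ref{lem:anti}, the expected regret is $\Omega(a\sqrt T)$, which is the stated order.
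\end{proof}

For $\beta=1/4$ and $k=\sqrt T$, the additive expression is $O(T^{1/4})$, but the regret is $\Omega(T^{1/3})$. The contaminant supplies none of the fluctuation used in this proof. It cancels the drift that made the clean rounds easy.

\subsection{General Lower Bounds}\label{sec:lower}

We now prove \eqref{eq:mainlower}. Fix $n\le T$. Consider a finitely supported law of $(f_1,\dots,f_n)\in\F^n$, and let $U$ be a best comparator for this sequence. Let $P_t$ be the law of $f_t$ given $f_{<t}$, and let $\bar f_t$ be its mean. Put
\[
\xi_t:=\bar f_t-f_t,\qquad\Delta_t:=\bar f_t-\min_{x\in\X}\bar f_t(x),\qquad
\Phi:=\E\sum_t\xi_t(U),\qquad\cD:=\E\sum_t\Delta_t(U).
\]
A best response to this law minimizes $\bar f_t$ in each round. Lemma~\ref{lem:minimax} therefore gives
\begin{equation}\label{eq:dual}
\cR(n)=\sup\,(\Phi-\cD),
\end{equation}
where the supremum is over all such laws. We fix one law and bound $\Phi$ by revealing $U$ gradually.

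\begin{definition}
A \emph{channel} is a sequence of finitely valued random variables $Y_1,\dots,Y_n$ such that, given $(f_1,\dots,f_n,U,Y_{<t})$, the law of $Y_t$ is a kernel $\mathsf p_t(\cdot\mid f_{<t},Y_{<t},U)$. Its \emph{posterior} $\nu_t$ is the law of $U$ given $(f_{<t},Y_{<t})$. Its \emph{spread} is
\[
W:=\E\sum_t\int\bigl((\bar f_t-f)(U)-(\bar f_t-f)(\nu_t)\bigr)^2\,dP_t(f).
\]
It has \emph{cost at most $I$} if there are subprobability kernels $\mathsf q_t$ with
\[
\E\sum_t\log\frac{\mathsf p_t(Y_t\mid f_{<t},Y_{<t},U)}{\mathsf q_t(Y_t\mid f_{<t},Y_{<t})}\le I.
\]
\end{definition}

The proof needs two lemmas. The first bounds one link of a chain and is proved in Appendix~\ref{app:link}.

\begin{lemma}\label{lem:link}
Consider two channels with posteriors $\nu_t,\nu_t'$, spreads $W,W'$, and costs at most $I,I'$. Then
\begin{align*}
\E\sum_t\bigl(\xi_t(U)-\xi_t(\nu_t)\bigr)&\le2\sqrt{HW}+2H,\\
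\E\sum_t\bigl(\xi_t(\nu_t)-\xi_t(\nu'_t)\bigr)&\le2\sqrt{2(I+I')(W+W')}+2(I+I').
\end{align*}
\end{lemma}

The second lemma obtains channels at all scales from the existence of a robust learner.

\begin{lemma}\label{lem:duel}
Suppose that $A:=\cR(T,k)$ satisfies $0<A\le k/640$. Put
\[
\Gamma:=(160A)^2/k,\qquad\Gamma':=4\Gamma\log(2T),\qquad B:=2\cD+\eps n+\Gamma.
\]
For every $\theta\ge1$ there is a channel with spread at most $\theta B$ and cost at most $\Gamma'/\theta$. If $\theta>\min\{\Gamma,1/\eps\}$, this channel is constant.
\end{lemma}

\begin{proof}
Let $b:=\theta k/(320A)\ge2$. For $u,u'\in\U$, put $v_t(u,u'):=\Var_{f\sim P_t}(f(u)-f(u'))\le1$. Let $\delta_t(u,u')$ be the least number in $\{\eps,2\eps,4\eps,\dots\}$ that is at least $\max\{\Delta_t(u),\Delta_t(u')\}$. Call the pair \emph{noisy} if $v_t(u,u')>\theta\delta_t(u,u')$. A noisy pair has $\theta\delta_t<1$. Thus $\delta_t$ takes at most $T$ values on noisy pairs, and there are no noisy pairs if $\theta>1/\eps$.

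\medskip\noindent\emph{Step 1: a duel between a noisy pair.}
Let $(u,u')$ be noisy and put $\delta:=\delta_t(u,u')$. Define the loss $\varphi:=\max\{0,1-\Delta_t/\delta\}$. Let $\tilde P$ draw $\varphi$ with probability $\delta/(1+\delta)$ and otherwise draw from $P_t$. Its mean is
\[
\tilde f(x)=\frac{\min\bar f_t+\max\{\Delta_t(x),\delta\}}{1+\delta},
\]
so both $u$ and $u'$ minimize $\tilde f$ over $\X$. Put $m:=\lceil b^2/(\theta\delta)\rceil\le2b^2/(\theta\delta)$. Both $\tilde P$ and $m$ depend on the pair only through $\delta$.

For losses $g_1,\dots,g_m$, let $S:=\sum_i(g_i(u')-g_i(u))$, and write $\tilde\E$ for expectation under $\tilde P^m$. Each summand has mean zero and second moment at least $v_t(u,u')/2\ge\theta\delta/2$. Lemma~\ref{lem:anti} gives $\tilde\E|S|\ge b/10$. Define
\[
\psi_{u,u'}:=\tfrac12\bigl(\sgn S-\tilde\E\sgn S\bigr)\in[-1,1].
\]
Then $\tilde\E\psi_{u,u'}=0$, $\psi_{u',u}=-\psi_{u,u'}$, and $\tilde\E[\psi_{u,u'}S]\ge b/20$. The \emph{duel} of $(u,u')$ draws $(g_1,\dots,g_m)$ with density $1+\psi_{u,u'}$ relative to $\tilde P^m$.

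Now suppose that the pair is an exchangeable random pair $(U,U')$, supported on noisy pairs with the same $\delta$. By antisymmetry, the unconditional law of the duel is exactly $\tilde P^m$. A learner that does not see the pair therefore has expected loss at least $m\min\tilde f$. Exchangeability also gives
\[
\E\sum_ig_i(U)=m\min\tilde f-\tfrac12\,\E_{U,U'}\tilde\E[\psi_{U,U'}S]\le m\min\tilde f-b/40.
\]
So the duel forces expected regret at least $b/40$ against $U$. If $j$ counts its losses outside $\F$, then $\E j\le m\delta$. Since $\delta\ge k/T$,
\begin{equation}\label{eq:budget}
\frac mT+\frac{\E j}k\le\frac{4b^2}{\theta k}=\frac b{80A}.
\end{equation}

\medskip\noindent\emph{Step 2: the channel.}
We define $Y_t$ inductively. Draw $U_t'$ from $\nu_t$ using fresh randomness. If $(U,U_t')$ is not noisy, set $Y_t:=\bot$. Otherwise run its duel and set $Y_t:=(\delta,g_1,\dots,g_m)$. Given $(f_{<t},Y_{<t})$, the variables $U$ and $U_t'$ are i.i.d. They remain exchangeable after conditioning on a duel with a given $\delta$, so Step~1 applies conditionally.

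Let $M$ be the expected number of duels. Feed the losses of all duels, in order, to the learner of Lemma~\ref{lem:restart}(b). By Step~1 and \eqref{eq:budget},
\[
\frac{Mb}{40}\le A+\frac{Mb}{80},\qquad\text{so}\qquad M\le\frac{80A}b=\frac\Gamma\theta.
\]
If any noisy pair exists, we may instead run just one duel, on a uniformly random ordering of that pair. The same calculation then gives $1\le\Gamma/\theta$. Hence, for $\theta>\min\{\Gamma,1/\eps\}$, there are no noisy pairs, and the channel is constant and has cost zero.

\medskip\noindent\emph{Step 3: spread and cost.}
Since $\delta_t(u,u')\le\eps+2\Delta_t(u)+2\Delta_t(u')$, we have
\[
W=\tfrac12\,\E\sum_tv_t(U,U_t')\le\tfrac12\bigl(\theta(\eps n+4\cD)+M\bigr)\le\theta B.
\]
For the cost we may assume $\theta\le\Gamma$. Take $\mathsf q_t(\bot):=1-1/(2T)$ and $\mathsf q_t(\delta,g):=\tilde P^m(g)/(2T^2)$. We have $\mathsf p_t(\bot)\le1$ and $\mathsf p_t(\delta,g)\le2\tilde P^m(g)$. The cost is thus at most $n/T+M\log(4T^2)\le\Gamma'/\theta$.
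\end{proof}

\begin{proof}[Proof of \eqref{eq:mainlower}]
It suffices to bound $A:=\cR(T,k)$ below by each of the three terms. Clearly $A\ge\cR(T)$.

For the second term, let $m:=\min\{k,\lfloor\log_2N\rfloor\}$. Identify $2^m$ comparators with $\{0,1\}^m$, and give every other action loss $1$. Play $m$ blocks of $\lfloor k/m\rfloor$ rounds. In each round of block $i$, the loss of $u$ is $|u_i-y|$ for a fresh fair bit $y$. Lemma~\ref{lem:anti} gives
\begin{equation}\label{eq:second}
A\ge\frac m{14}\sqrt{\lfloor k/m\rfloor}\ge\frac{\sqrt{km}}{20}=\Omega\bigl(\min\{k,\sqrt{kH}\}\bigr).
\end{equation}

We turn to the third term. If $n_*=1$, then $r_*\le1$ and \eqref{eq:second} suffices. If $A>k/640$, then $r_*\le A$ gives $\sqrt{kr_*}=O(A)$. So assume $n_*\ge2$ and $A\le k/640$. Then \eqref{eq:second} forces $m<k$, and hence $H=O(A^2/k)$.

Fix a law in \eqref{eq:dual} with $n=n_*$. Apply Lemma~\ref{lem:duel} with $\theta_j:=2^j(1+\Gamma'/H)$ for $j=0,\dots,J$, where $J$ is the least index with $\theta_J>\min\{\Gamma,1/\eps\}$. Since $\theta_0\ge\max\{1,\Gamma/H\}$, we have $J=O(L)$. Let $\nu_t^j$ be the resulting posteriors. Channel $J$ is constant, so $\nu_t^J$ is a function of $f_{<t}$ and $\E\xi_t(\nu_t^J)=0$. Telescoping through $U,\nu_t^0,\dots,\nu_t^J$ and applying Lemma~\ref{lem:link}, we obtain
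\begin{align*}
\Phi&\le2\sqrt{H\theta_0B}+2H+\sum_{j<J}\Bigl(2\sqrt{12\,\Gamma'B}+\frac{4\Gamma'}{\theta_j}\Bigr)\\
&\le(7J+2)\sqrt{\Gamma'B}+2\sqrt{HB}+10H\\
&\le B/4+2(7J+2)^2\Gamma'+18H.
\end{align*}
Subtract $\cD$, recall that $B/4=\cD/2+\eps n_*/4+\Gamma/4$, and take the supremum in \eqref{eq:dual}. This gives
\[
r_*\le\eps n_*/4+O\bigl(L^2\log(2T)\,A^2/k\bigr).
\]
By \eqref{eq:critical}, the first term is at most $r_*/2$. Rearranging completes the proof.
\end{proof}

\section{Regret Upper Bounds by a Black-Box Reduction}\label{sec:blackbox}

In this section and the next, $\A$ is a learner that satisfies, on every finite sequence of losses,
\begin{equation}\label{eq:charge}
R_m\le r+\sum_{t=1}^mc(f_t).
\end{equation}
Here $r\ge1$, and $c$ is a nonnegative function that we call the \emph{charge}. Lemma~\ref{lem:restart}(a) provides such a learner with $r=\max\{1,\cR(n)\}$ and $c(f)=\cR(n)/n+1[f\notin\F]$. Fix a budget $B\ge1024(r+H)$, and call $f_1,\dots,f_T$ \emph{admissible} if $\sum_tc(f_t)\le B$. We will improve the bound $r+B$ to roughly $\sqrt{(r+H)B}$.

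For $S\subseteq[T]$, let $a_t(S)$ be the output of $\A$ after it has been fed the losses $f_i$ with $i\in S$ and $i<t$. Let $\pi$ be the law of a set that contains each round independently with probability $q:=r/B$. The algorithm also needs a crude starting approximation of the comparator.

\begin{definition}
A \emph{seed of rate $\omega>0$} outputs a distribution $b_t$ before round $t$ and a number $m_t\in[0,1]$ after round $t$. On every admissible sequence and for every $u\in\U$, it must satisfy
\[
\sum_t\bigl(f_t(b_t)-f_t(u)\bigr)+\omega\sum_t\bigl(m_t-f_t(u)\bigr)^2\le3B.
\]
\end{definition}

The choice $b_t=a_t([T])$, $m_t=0$ is a seed of rate $B/T$. We call it the \emph{trivial seed}.

Algorithm~\ref{alg} works on a tree. The nodes of depth $j\le J$ are the tuples $\sigma=(S_1,\dots,S_j)$ of subsets of $[T]$. For $j<J$, the children of $\sigma$ are the tuples $(\sigma,S)$, with initial weights $w_1^\sigma=\pi$. For $j=J$, they are leaves $(\sigma,u)$ with $u\in\U$, with uniform initial weights. Each non-leaf node has an \emph{anchor} $b_t^\sigma$ and a \emph{reference value} $m_t^\sigma$. At the root these are the outputs of the seed. At depth $j\ge1$ they are $b_t^\sigma:=a_t(S_j)$ and $m_t^\sigma:=f_t(b_t^\sigma)$.

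\begin{algorithm}[t]
\caption{Chaining over subsequences}\label{alg}
\begin{algorithmic}[1]
\REQUIRE learner $\A$, parameters $r,B,T$, a seed of rate $\omega$
\STATE Let $J\ge0$ be the least integer with $12^{-J}H/(r+H)\le\omega$.
\STATE Set $\kappa_j:=\sqrt{r/B}$ for $j<J$, and $\kappa_J:=\sqrt{(r+H)/B}$.
\STATE Set $\eta_j:=12^{j-J}H/(r+H)$, $s_j:=\kappa_j\eta_j$ and $\gamma_j:=32\kappa_j$ for $0\le j\le J$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Each leaf $(\sigma,u)$ outputs the point mass at $u$. Working upward, each node $\sigma$ of depth $j\le J$ outputs
\[
p_t^\sigma:=(1-\gamma_j)\sum_iw_t^\sigma(i)\,p_t^{(\sigma,i)}+\gamma_jb_t^\sigma.
\]
\STATE Play the output of the root and observe $f_t$.
\STATE At each node $\sigma$ of depth $j\le J$, put $y_t(i):=f_t(p_t^{(\sigma,i)})-m_t^\sigma$ and update
\[
w_{t+1}^\sigma(i)\propto w_t^\sigma(i)\bigl(1-s_jy_t(i)-s_j^2y_t(i)^2\bigr).
\]
\ENDFOR
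\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blackbox}
On every admissible sequence, Algorithm~\ref{alg} has regret
\[
R_T\le96J\sqrt{rB}+97\sqrt{(r+H)B}.
\]
With the trivial seed, $J\le\max\{0,\lceil\log_{12}(T/B)\rceil\}$, and the algorithm needs no knowledge of $\F$ or $c$.
\end{theorem}

The proof uses two lemmas. The first is the regret bound of Prod \cite{cms}, whose proof is recalled in Appendix~\ref{app:prod}.

\begin{lemma}\label{lem:prod}
Let $w_1$ be a distribution of full support on a finite set, and let $w_{t+1}(i)\propto w_t(i)(1-\ell_t(i))$ with $\ell_t(i)\le1/2$. For every distribution $\rho$,
\[
\sum_t\E_{w_t}\ell_t\le\KL(\rho\,\|\,w_1)+\sum_t\E_\rho[\ell_t+\ell_t^2].
\]
\end{lemma}

The second extracts a quadratic term from the bare guarantee \eqref{eq:charge}.

\begin{lemma}\label{lem:tilt}
Fix an admissible sequence, $u\in\U$ and $\eta\in(0,1]$. Put $z_t(S):=f_t(a_t(S))-f_t(u)$. There is a law $\rho$ on subsets of $[T]$ such that $Z:=\E_\rho\sum_tz_t$ and $V:=\E_\rho\sum_tz_t^2$ satisfy
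\[
Z+\eta V\le3B,\qquad\KL(\rho\,\|\,\pi)\le2q\eta^2V.
\]
\end{lemma}

\begin{proof}
The number $z_t(S)\in[-1,1]$ depends on $S$ only through $S\cap[t-1]$. Generate $S$ in order, including round $t$ with probability $q(1+\eta z_t(S))\in[0,2q]$. By \eqref{eq:charge}, every $S$ satisfies $\sum_{t\in S}z_t(S)\le r+\sum_{t\in S}c(f_t)$. Taking expectations gives
\[
q(Z+\eta V)\le r+2qB=3qB.
\]
The relative entropy of step $t$ is at most $(q\eta z_t)^2/(q(1-q))\le2q\eta^2z_t^2$. The chain rule gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
The assumption on $B$ gives $\gamma_j\le1$ and $s_j\le1/32$, so the algorithm is well defined. Fix the sequence and $u\in\U$. For $1\le j\le J$, let $\rho_j$ be the law of Lemma~\ref{lem:tilt} for $\eta_j$, and put $K_j:=\KL(\rho_j\|\pi)$. Let $\rho_{J+1}$ be the point mass at $u$, and put $K_{J+1}:=\log N$.

Draw a path $\sigma_0,\dots,\sigma_{J+1}$ from the root by choosing the children independently from $\rho_1,\dots,\rho_{J+1}$. Along this path define
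\[
e_t^j:=f_t(p_t^{\sigma_j})-f_t(u),\qquad
\bar e_t^j:=\sum_iw_t^{\sigma_j}(i)f_t(p_t^{(\sigma_j,i)})-f_t(u),\qquad
z_t^j:=m_t^{\sigma_j}-f_t(u).
\]
Put $Z_j:=\E\sum_t(f_t(b_t^{\sigma_j})-f_t(u))$ and $V_j:=\E\sum_t(z_t^j)^2$. Then
\begin{equation}\label{eq:ZV}
Z_j+\eta_jV_j\le3B\qquad(0\le j\le J).
\end{equation}
For $j\ge1$ this is Lemma~\ref{lem:tilt}. For $j=0$ it is the seed property, since $\eta_0\le\omega$.

Apply Lemma~\ref{lem:prod} at the node $\sigma_j$ with $\ell_t=s_jy_t+s_j^2y_t^2$. Since $\ell_t^2\le2s_j^2y_t^2$, we get
\[
\sum_t\E_{w_t^{\sigma_j}}[y_t+s_jy_t^2]\le\frac{K_{j+1}}{s_j}+\sum_t\E_{\rho_{j+1}}[y_t+3s_jy_t^2].
\]
On the left, $y_t$ has mean $\bar e_t^j-z_t^j$, so its second moment is at least $(\bar e_t^j)^2/2-(z_t^j)^2$. On the right, $y_t=e_t^{j+1}-z_t^j$, so $y_t^2\le2(e_t^{j+1})^2+2(z_t^j)^2$. The linear terms in $z_t^j$ cancel, and averaging over the path gives
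\begin{equation}\label{eq:node}
\E\sum_t\Bigl(\bar e_t^j+\frac{s_j}2(\bar e_t^j)^2\Bigr)\le\Theta_{j+1}+7s_jV_j,
\qquad
\Theta_{j+1}:=\frac{K_{j+1}}{s_j}+\E\sum_t\bigl(e_t^{j+1}+6s_j(e_t^{j+1})^2\bigr).
\end{equation}

Let $1\le j\le J$. We have $6s_{j-1}\le s_j/2$. Since $s_{j-1}=\sqrt q\,\eta_j/12$, Lemma~\ref{lem:tilt} gives $K_j/s_{j-1}\le24s_jV_j$. Also $e_t^j=(1-\gamma_j)\bar e_t^j+\gamma_jz_t^j$. By the convexity of $e\mapsto e+s_je^2/2$ and by \eqref{eq:node},
\begin{align*}
\Theta_j&\le24s_jV_j+(1-\gamma_j)(\Theta_{j+1}+7s_jV_j)+\gamma_j\bigl(Z_j+s_jV_j/2\bigr)\\
&\le(1-\gamma_j)\Theta_{j+1}+\gamma_j(Z_j+\eta_jV_j)\\
&\le(1-\gamma_j)\Theta_{j+1}+3B\gamma_j.
\end{align*}
The second line uses $31s_j\le\gamma_j\eta_j$, and the third uses \eqref{eq:ZV}. At the root, the regret against $u$ is $\Theta_0:=\sum_te_t^0$, and likewise
\[
\Theta_0\le(1-\gamma_0)(\Theta_1+7s_0V_0)+\gamma_0Z_0\le(1-\gamma_0)\Theta_1+3B\gamma_0.
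\]
Finally, $e_t^{J+1}=0$, so $\Theta_{J+1}\le H/s_J=\sqrt{(r+H)B}$. Backward induction gives $\Theta_0\le\sqrt{(r+H)B}+3B\sum_{j=0}^J\gamma_j$, which is the stated bound.
\end{proof}

The number of comparators enters only at the last level, where the anchors already approximate $u$ well. For this reason $r$ and $H$ appear in the bound as a sum and not as a product.

\section{Regret Upper Bounds Given the Loss Class}\label{sec:known}

When the charge function is known, a better seed reduces the depth of the tree to $O(1+\log H)$. The seed is built from the following form of mixability.

\begin{lemma}\label{lem:mix}
Suppose that \eqref{eq:charge} holds. For every distribution $\mu$ on $\U$ there is a distribution $p$ on $\X$ such that, for every loss $f$,
\[
f(p)-f(\mu)+\frac{\Var_\mu(f)}{450r}\le c(f).
\]
\end{lemma}

\begin{proof}
Let $P$ be a finitely supported law on losses, and put
\[
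g(u):=\E_Pf(u)-\min_x\E_Pf(x)+\E_Pc(f)\ge0.
\]
Fix $u,u'\in\U$ and feed $\A$ with $m$ independent draws from $P$. Comparing with the better of $u$ and $u'$ in \eqref{eq:charge} gives
\[
\E\Bigl|\sum_{i=1}^m\bigl(f_i(u)-f_i(u')\bigr)\Bigr|\le2r+m\bigl(g(u)+g(u')\bigr).
\]
Let $v:=\E_P(f(u)-f(u'))^2$. If $v>0$, take $m:=\lceil441r^2/v\rceil\le450r^2/v$. By Lemma~\ref{lem:anti} the left side is at least $3r$. Hence $v\le450r(g(u)+g(u'))$, which also holds if $v=0$.

Averaging over independent $u,u'\sim\mu$ gives $\E_P\Var_\mu(f)\le450r\,\E_\mu g$. Equivalently,
\[
\min_x\E_P\Bigl[f(x)-f(\mu)+\frac{\Var_\mu(f)}{450r}-c(f)\Bigr]\le0.
\]
This holds for every $P$, so Lemma~\ref{lem:minimax} supplies $p$.
\end{proof}

\begin{lemma}\label{lem:seed}
There is a seed of rate $\omega=1/(1350^2rH)$. With this seed, Algorithm~\ref{alg} has $J=O(1+\log H)$.
\end{lemma}

\begin{proof}
Put $s:=1/(1350r)$. Run Prod on $\U$ from the uniform distribution, with weights $\mu_t$ and
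\[
m_t:=f_t(\mu_t),\qquad y_t(u):=f_t(u)-m_t,\qquad\ell_t:=sy_t-3s^2y_t^2.
\]
Here $\ell_t^2\le2s^2y_t^2$ and $\E_{\mu_t}\ell_t=-3s^2\Var_{\mu_t}(f_t)$. Lemma~\ref{lem:prod} gives, for each $u$,
\[
\sum_t\bigl(m_t-f_t(u)\bigr)+s\sum_ty_t(u)^2\le\frac Hs+3s\sum_t\Var_{\mu_t}(f_t).
\]
Let $p_t$ be the distribution of Lemma~\ref{lem:mix} for $\mu_t$. Since $3s=1/(450r)$, every admissible sequence satisfies
\[
\sum_t\bigl(f_t(p_t)-f_t(u)\bigr)+s\sum_ty_t(u)^2\le1350rH+B.
\]
Set $b_t:=\lambda p_t+(1-\lambda)a_t([T])$ with $\lambda:=1/(1350H)$. Averaging the last inequality with \eqref{eq:charge} gives the seed inequality with rate $\lambda s=\omega$ and right side $2r+B\le3B$. Finally, $H/((r+H)\omega)\le1350^2H^2$, which bounds $J$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainupper}]
If $r_*>\eps n_*$, then $n_*=T$ and $k<\cR(T)$, so Lemma~\ref{lem:restart} gives $\cR(T,k)\le2\cR(T)$. Assume from now on that $r_*\le\eps n_*$, and put $r:=\max\{1,r_*\}$.

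If $k<512(r+H)$, then $k=O(\sqrt{kr_*}+\min\{k,\sqrt{kH}\})$, and the bound $\cR(T,k)\le\cR(T)+k$ suffices.

Otherwise, Lemma~\ref{lem:restart}(a) with $n=n_*$ gives \eqref{eq:charge} with $c(f)=\eps+1[f\notin\F]$. Every $k$-contaminated sequence is then admissible for $B:=2k\ge1024(r+H)$. Using the better of the trivial seed and the seed of Lemma~\ref{lem:seed}, we have $J=O(L)$. Theorem~\ref{thm:blackbox} yields
\[
\cR(T,k)=O\bigl(L\sqrt{kr}+\sqrt{kH}\bigr)=O\bigl(L\sqrt{kr_*}+\sqrt{kH}\bigr),
\]
because $L\le2\sqrt H$. In this case $\sqrt{kH}\le k$, which finishes the proof.
\end{proof}

Discretization carries the upper bound over to OCO on a general domain.

\begin{corollary}\label{cor:oco}
Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $1$, and let all losses be $1$-Lipschitz. Let $\F\ni0$ be any class of such losses for which regret $g(n)$ is achievable at each horizon $n$. For $1\le k\le T$, there is a learner whose expected regret on $k$-contaminated sequences is
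\[
O\Bigl(g(T)+L'\sqrt{k\,g(T)}+\sqrt{kd\log2T}\Bigr),\qquad L':=1+\log(d\log3T).
\]
If $g(n)\le Cn^\beta$ with $0\le\beta\le1/2$, the regret is also
\[
O_C\Bigl(T^\beta+L'\sqrt k\,(T/k)^{\frac\beta{2-2\beta}}+\sqrt{kd\log2T}\Bigr).
\]
If all losses are convex, the learner can be taken deterministic.
\end{corollary}

\begin{proof}
Let $\X=\U$ be a $(1/T)$-net of $\mathcal K$ with $2\le N\le(2T+1)^d$. Subtract from each loss its minimum, and restrict it to the net. Rounding the decisions of a learner for $\F$ shows that the resulting finite problem has $\cR(n)\le g(n)+1$ for $n\le T$. Rounding the comparator costs at most $1$ more.

The first bound follows from \eqref{eq:mainupper} and $r_*\le\cR(T)$. For the second, $\cR(n)\le(C+1)n^\beta$ implies $n_*=O_C((T/k)^{1/(1-\beta)})$, and so $r_*=O_C((T/k)^{\beta/(1-\beta)})$. For convex losses, playing the mean of $p_t$ does not increase the loss.
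\end{proof}

By Proposition~\ref{prop:disk}, the middle term of the second bound cannot be improved beyond the factor $L'$ for $0<\beta<1/2$. The corollary also permits nonconvex contaminants. Taking $\F$ to be all convex $1$-Lipschitz functions, with $g(n)=O(\sqrt n)$ \cite{zinkevich}, gives regret $\tilde O(\sqrt T+\sqrt{kd})$ with $k$ nonconvex rounds. The polynomial dependence on dimension is paid only for those rounds.

\begin{remark}
The upper bound \eqref{eq:mainupper} also covers misspecification. Suppose that $\F$ is closed and that $\sum_t\operatorname{dist}_\infty(f_t,\F)\le k$. Feed the clean learner a nearest member of $\F$ in each round. The same proof applies, with $2\operatorname{dist}_\infty(f,\F)$ in place of $1[f\notin\F]$ and $B=3k$.
\end{remark}

\begin{remark}
The lower bound \eqref{eq:mainlower} uses arbitrary contaminating loss vectors. If contaminants must be convex on a Euclidean domain, it can fail for particular classes, as the strongly convex result of \cite{ki} shows. In that setting we claim the upper bound for every class, and its tightness for the classes of Proposition~\ref{prop:disk}.
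\end{remark}

\section{Conclusion}

For prediction with expert advice, the clean regret curve of a loss class determines its contaminated minimax regret up to logarithmic factors. Every fast rate is robust, and the additive lower bound misses one term, $\sqrt{k\cR(n_*)}$. Three questions remain. Our two bounds on this term differ by a factor $O(L^2\sqrt{\log2T})$, and we do not know how much of this factor is inherent. Algorithm~\ref{alg} uses full information and exponential time, so an efficient reduction would be valuable. Finally, we do not know the best dependence on $d$ in Corollary~\ref{cor:oco} when the contaminants are convex.

\appendix
\section{Missing Proofs}

\subsection{Proofs of Lemmas~\ref{lem:anti} and~\ref{lem:restart}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $S:=\sum_iX_i$, $\sigma^2:=\Var X_1$ and $M:=\E S^2$. Then $M\ge mv\ge1$, $m\sigma^2\le M$ and $|\E S|\le\sqrt M$. Since $|X_i-\E X_i|\le2$,
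\[
\E(S-\E S)^4\le4m\sigma^2+3m^2\sigma^4\le7M^2.
\]
Hence $(\E S^4)^{1/2}\le(1+7^{1/4})^2M\le7M$. H\"older's inequality gives $\E|S|\ge M^{3/2}/(\E S^4)^{1/2}\ge\sqrt M/7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Regret is subadditive over any partition of the rounds, and a single round contributes at most $1$. Running the optimal clean learner and withholding the losses outside $\F$ gives $\cR(T,k)\le\cR(T)+k$.

For (a), do the same with the optimal $n$-round learner, restarting it after every $n$ clean rounds. For (b), run the optimal learner for $(T,k)$, and restart it as soon as the current block contains $T$ rounds or $k$ losses outside $\F$. At most $m/T+j/k$ blocks are completed, and at most one is left incomplete.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:link}}\label{app:link}

\begin{proof}
Write $\Ent$ for Shannon entropy and $\MI$ for mutual information. We first record a change-of-measure bound. Let $h_t$ be a real function on losses that is determined by $f_{<t}$ and a random variable $O_t$. Suppose that $|h_t|\le2$, $\int h_t\,dP_t=0$, and
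\[
\sum_t\MI(O_t;f_t\mid f_{<t})\le I_0,\qquad\E\sum_t\int h_t^2\,dP_t\le W_0.
\]
For $0<s\le1/2$, the Donsker--Varadhan inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\[
s\,\E[h_t(f_t)\mid f_{<t},O_t]\le\KL\bigl(\operatorname{Law}(f_t\mid f_{<t},O_t)\,\|\,P_t\bigr)+s^2\int h_t^2\,dP_t.
\]
Taking expectations, summing and optimizing $s$, we get
\begin{equation}\label{eq:dv}
\E\sum_th_t(f_t)\le\inf_{0<s\le1/2}\Bigl(\frac{I_0}s+sW_0\Bigr)\le2\sqrt{I_0W_0}+2I_0.
\end{equation}

For the first claim, take $O_t=(U,Y_{<t})$ and $h_t(f)=(\bar f_t-f)(U)-(\bar f_t-f)(\nu_t)$. Given $(f_{<t},U)$, the variable $Y_{<t}$ is independent of $f_t$. Thus
\[
\sum_t\MI(O_t;f_t\mid f_{<t})=\sum_t\MI(U;f_t\mid f_{<t})\le\log N,
\]
and \eqref{eq:dv} applies with $I_0=H$ and $W_0=W$.

For the second claim, we first relate the cost of a channel to the information it carries about the losses. Write $f$ and $Y$ for the whole sequences. Expand $\Ent(f,Y)$ once in the order $f_1,Y_1,f_2,Y_2,\dots$ and once as $\Ent(f)+\Ent(Y\mid f)$. This gives
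\begin{align*}
\sum_t\MI(Y_{<t};f_t\mid f_{<t})
&=\sum_t\Ent(Y_t\mid f_{\le t},Y_{<t})-\Ent(Y\mid f)\\
&\le\sum_t\Ent(Y_t\mid f_{<t},Y_{<t})-\Ent(Y\mid f,U)\\
&\le-\E\sum_t\log\mathsf q_t(Y_t\mid f_{<t},Y_{<t})+\E\sum_t\log\mathsf p_t(Y_t\mid f_{<t},Y_{<t},U)\le I.
\end{align*}

Now generate the two channels independently given $(f,U)$. This does not change the expectation to be bounded. The pair $(Y_t,Y_t')$ is itself a channel, and product kernels show that its cost is at most $I+I'$. Take $O_t=(Y_{<t},Y'_{<t})$ and $h_t(f)=(\bar f_t-f)(\nu_t)-(\bar f_t-f)(\nu_t')$. Adding and subtracting $(\bar f_t-f)(U)$ shows that we may take $W_0=2(W+W')$. Then \eqref{eq:dv} with $I_0=I+I'$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prod}}\label{app:prod}

\begin{proof}
Let $F:=\E_{w_1}\prod_t(1-\ell_t)$. By the update rule,
\[
\log F=\sum_t\log(1-\E_{w_t}\ell_t)\le-\sum_t\E_{w_t}\ell_t.
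\]
By the Donsker--Varadhan inequality and the bound $\log(1-x)\ge-x-x^2$ for $x\le1/2$,
\[
\log F\ge-\KL(\rho\,\|\,w_1)-\sum_t\E_\rho[\ell_t+\ell_t^2].
\]
Comparing the two bounds proves the lemma.
\end{proof}

\end{document}
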